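# The Cost of Correct Mode Weights in Cyclical Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclical stepsizes help stochastic gradient Langevin dynamics (SGLD) visit many modes of a posterior. Bayesian inference also requires visiting them in the right proportions, and we determine how quickly a schedule can achieve this. Our setting is a fixed smooth Morse loss on a torus, with $N$ data points, Gaussian gradient noise and unweighted samples. Stepsizes and temperatures are arbitrary and may be tuned to the loss, but they are chosen without seeing the prior or the trajectory.

On every such loss with $w$ local minima, at least two of them global, accuracy for two specified priors requires $\exp(\Omega(N^{1/(w-1)}))$ steps. The exponent is sharp. For each $w$ we construct a one-dimensional loss on which a tailored cyclical schedule is accurate for a family of priors containing these two in $\exp(O(N^{1/(w-1)}))$ steps. On the same loss, every schedule with nonincreasing stepsizes and temperatures needs $\exp(\Omega(N))$ steps.

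## 1 Introduction

Stochastic gradient MCMC makes Bayesian inference possible on large datasets (Welling & Teh, 2011), but it mixes poorly between modes. With $N$ data points the energy barriers have height of order $N$. By the Arrhenius law, Langevin dynamics needs time $e^{\Theta(N)}$ to cross them.

Zhang et al. (2020) proposed to overcome this through the schedule. Their cyclical SG-MCMC alternates an exploration stage, with large steps and no injected noise, and a sampling stage with small steps. It works well empirically, but their bounds do not show that it gives the modes their posterior weights at an affordable cost. Wang et al. (2024) proved convergence of cyclical MCMC when the kernels mix rapidly, and found wrong weights in simulations when they do not. Two questions remain. *(i)* Can any schedule, however well designed, obtain the weights in time polynomial in $N$? *(ii)* Can a cyclical schedule obtain them much faster than all decreasing schedules?

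We answer both for SGLD with Gaussian gradient noise on a fixed Morse loss on a torus. Samples are unweighted, and the schedule is fixed in advance. A schedule built for one known target could simply encode its weights, so we ask it to work for more than one prior. The answers depend on the number $w$ of local minima, including those with negligible posterior mass.

1. **No schedule is polynomial.** In any dimension, and on every such loss with at least two global minimizers, accuracy for two specified priors takes $\exp(\Omega(N^{1/(w-1)}))$ steps.
2. **A cyclical schedule can attain this exponent.** For each $w$ we construct a loss on a circle, and a schedule for it, whose cost is $\exp(O(N^{1/(w-1)}))$ for a one-parameter family of priors. For $w\ge4$, cost $\exp(O(N^{1/(w-2)}))$ suffices for all priors with a given $C^2$ bound on the log-density.
3. **Decreasing schedules cannot.** On that loss, every schedule whose noise level never increases needs $\exp(\Omega(N))$ steps.

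With two wells, therefore, no schedule improves on the Arrhenius order. One suitably shaped spurious well lets a cyclical schedule reduce the cost to $\exp(O(\sqrt N))$. The reason is that wells act as memory. We show that, whatever the schedule, SGLD carries at most $w$ states across long stretches of time, and that a cyclical schedule can use all of them to amplify a small difference in depth.

## 2 Preliminaries: SGLD with an Arbitrary Schedule

Let $f$ be the average negative log-likelihood and $g$ the negative log-prior. The posterior is $\pi_g\propto\exp(-Nf-g)$.

**Assumption 1.** The parameter space is a flat $d$-dimensional torus. The loss $f$ is smooth, independent of $N$, and Morse (its critical points are nondegenerate). Its local minima are $a_1,\dots,a_w$, with $w\ge2$. Minibatch gradients of $f$ have independent $\mathcal N(0,s^2I)$ errors, where $s>0$ is fixed.

Put $F=f+g/N$. A *schedule* is any sequence of stepsizes $\alpha_k>0$ and temperatures $T_k\ge0$. Combining the minibatch noise and the injected noise, SGLD reads
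$$\theta_{k+1}=\theta_k-\alpha_k\nabla F(\theta_k)+\sigma_k\xi_k,\qquad \sigma_k^2=s^2\alpha_k^2+2\alpha_kT_k/N, \tag{1}$$
with independent standard Gaussian vectors $\xi_k$. We call $\varepsilon_k=\sigma_k^2/\alpha_k=s^2\alpha_k+2T_k/N$ the *noise level*. It is nonincreasing in traditional SGLD and in simulated annealing. Zhang et al. use periodic $\alpha_k$ and $T_k\in\{0,1\}$.

A *$K$-step scheduled sampler*, $K\ge3$, chooses a schedule, a starting point and an output time at most $K$. It runs (1) and returns the iterate at that time. Its choices may be random and may depend on $f$, $s$, $N$ and the family of possible priors. They must be independent of the noise and of which prior is used. This includes returning a uniformly chosen sample from the pooled output of any number of cycles and parallel chains.

Fix a small $\rho>0$ such that the closed balls $B(a_i,4\rho)$ are embedded and disjoint, and $\nabla^2f$ is positive definite on them. Let $\psi$ be a smooth nondecreasing function of the distance to $a_1$, equal to $0$ near $a_1$ and to $1$ outside $B(a_1,\rho)$. For large $N$, the prior $g=\lambda\psi$ multiplies the odds of the mode $a_1$ by about $e^\lambda$.

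## 3 A Cyclical Schedule on a Ratchet

We first describe the loss and the schedule that attain the lower bound. Set $R=30+2w$ and
$$h_1=1,\qquad h_i=R^{2(i-2)}\ \ (3\le i\le w),\qquad G=\sum_{i\ne2}h_i,\qquad h_2=R^2G.$$
The *ratchet* is a smooth Morse function on a circle, with minima $a_1,\dots,a_w$ in clockwise order and the following properties.

- Going clockwise from $a_i$, it rises by $h_i$ over a length $1/h_i$, with slope at most $2h_i^2$. It then falls to $a_{i+1}$ over a length $R$, with indices taken modulo $w$.
- $f(a_1)=f(a_2)=0$, and $f(a_i)=h_2-h_3$ for $i\ge3$.
- $f(a_i+x)=f(a_i)+x^2/2$ for small $x$.

Only $a_1$ and $a_2$ carry posterior mass as $N\to\infty$. Their limiting log-odds are $\lambda=g(a_2)-g(a_1)$.

**Related work in optimization.** The classical theory of annealing concerns decreasing temperatures (Hajek, 1988; Holley et al., 1989; Catoni, 1992). Hajek & Sasaki (1989) gave discrete problems on which no decreasing schedule is optimal. Ozgul et al. (2026) separate decaying from constant stepsizes exponentially in the dimension, for a class of block-separable losses with Gaussian gradient noise. Here the loss is fixed, and we compare all decreasing schedules with all schedules.

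### 3.1 Exploration

Let $b$ be a large parameter. A *tiny* stepsize is $e^{-Cb}$ for a sufficiently large constant $C$. The *duration* of a sequence of steps is the sum of its stepsizes. We use two operations.

- **Pulse $i$.** Take $\lceil h_i^{-3}/\alpha\rceil$ steps with $T=0$ and $\alpha=h_i/(s^2b)$.
- **Equilibration.** Take tiny steps at noise level $1/b$ for duration $e^{10b}$.

Each operation ends with a *quench*: tiny steps at $T=0$ for duration $O(b)$, which bring the particle to the bottom of its well.

The slopes are chosen so that pulse $i$ sometimes moves the particle from $a_i$ to $a_{i+1}$ and almost never causes another transition. A *flush* of $a_i$ consists of $\lceil e^{10b}\rceil$ such pulses, and it empties $a_i$ into $a_{i+1}$.

The schedule never sees the particle, but it can keep names, called *registers*, for the wells that might contain it. Flushes move registers clockwise and merge neighboring ones. We use an active register $\mathsf A$ and stores $\mathsf Z_1,\dots,\mathsf Z_J$. Odd stores lie clockwise of $\mathsf A$ and even stores counterclockwise, with smaller indices nearer to $\mathsf A$.

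The procedure $\Pi_1$ moves the particle from $\mathsf A$ to $\mathsf Z_1$ with a probability that decreases slightly with $\lambda$. It has two versions.

- **(a)** Take $J=w-1$. With $\mathsf A$ at $a_1$ and $\mathsf Z_1$ at $a_2$, apply pulse 1.
- **(b)** Take $J=w-2$. Place $\mathsf A$ at $a_1$ with $a_2$ free, equilibrate, and merge $a_2$ into $\mathsf Z_1$.

The procedure $\Pi_{j+1}$ creates an empty store $\mathsf Z_j$, runs $\Pi_j$ a prescribed number $m_j$ of times, merges $\mathsf A$ into $\mathsf Z_{j+1}$, and renames $\mathsf Z_j$ as $\mathsf A$. Each level multiplies the dependence on $\lambda$ by a factor of order $b$. The counts $m_j$, given in Appendix C.4, make the top level test whether $\lambda$ exceeds a chosen threshold $\lambda_*$.

### 3.2 Sampling

We let the threshold run through $q$ quantiles of the logistic distribution. The fraction of tests that report $\lambda>\lambda_*$ is then close to the posterior weight of $a_1$.

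> **Algorithm 1 (one period).** For $i=1,\dots,q$:
> 1. Set $\lambda_*=\operatorname{logit}((i-\frac12)/q)$.
> 2. Apply one pulse, then flush all wells into one register $\mathsf A$.
> 3. Create $\mathsf Z_J$ and run $\Pi_J$ a total of $m_J$ times.
> 4. Of the two remaining registers, move the one indicating $\lambda>\lambda_*$ to $a_1$ and the other to $a_2$.
> 5. Take tiny steps at $T=1$ for duration $\log N$, and collect the last iterate.

**Connection to the coin problem.** Alternating repetition of this kind goes back to Valiant (1984). Brody & Verbin (2010) and Steinberger (2013) studied how well machines with few states can detect the bias of a coin. Our lower bound uses a related theorem of Steinke et al. (2014). The physical mechanisms resemble kinetic proofreading (Hopfield, 1974) and thermal ratchets (Reimann, 2002). Our contribution is to relate SGLD to such machines in both directions, with no loss in the exponent.

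## 4 Theoretical Analysis

**Arbitrary schedules.** The first result limits how strongly SGLD can respond to the depth of a well.

**Theorem 1.** *Under Assumption 1, there are $C,\delta_0>0$, depending only on $f,\psi,s$, with the following property. Run (1) with $F=f+\delta\psi$, using any schedule and starting point that do not depend on $\delta$. For every $K\ge3$, every $|\delta|\le\delta_0$, and every $C^1$ function $\phi$ with $0\le\phi\le1$ and $|\nabla\phi|\le1$,*
$$\left|\frac{d}{d\delta}\,\mathbb E\,\phi(\theta_K)\right|\le C(\log K)^{w-1}.$$

**Corollary 1.** *Suppose also that $a_1$ is one of at least two global minimizers. There are $\Lambda,c>0$ such that, for large $N$, any $K$-step scheduled sampler within total variation $1/3$ of $\pi_{\lambda\psi}$ for both $\lambda=\pm\Lambda$ has*
$$K\ge\exp\big(cN^{1/(w-1)}\big).$$

**Cyclical and decreasing schedules.** On the ratchet the exponent is attained, and for $w\ge3$ this requires a growing number of cycles.

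**Theorem 2.** *Let $f$ be the ratchet with $w\ge2$ minima, and fix $s,\Lambda,\eta>0$. There is $C$ such that, for large $N$, Algorithm 1 with suitable parameters has the following guarantees. From any starting point, a uniformly chosen sample from one period is within total variation $\eta$ of $\pi_g$:*

*(a) for all $g=\lambda\psi$ with $|\lambda|\le\Lambda$, using version (a), which has $T_k\in\{0,1\}$ and period at most $\exp(CN^{1/(w-1)})$;*

*(b) if $w\ge4$, for all smooth $g$ with $\|g\|_{C^2}\le\Lambda$, using version (b), which has period at most $\exp(CN^{1/(w-2)})$.*

**Theorem 3.** *Let $f$ be the ratchet, and fix $s>0$. Consider a $K$-step scheduled sampler whose schedule always splits into at most $M$ stretches of nonincreasing noise level. If $N$ is large and the sampler is within total variation $1/3$ of $\pi_{\lambda\psi}$ for both $\lambda=\pm3$, then $K\ge\exp(cN/M)$. Here $c>0$ depends only on $f,\psi,s$.*

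**Remark 1.** *(i)* Theorem 1 places no upper bound on the stepsizes, so it covers unstable and chaotic exploration. *(ii)* The case $M=1$ of Theorem 3 covers every tuning of SGLD with nonincreasing stepsizes and temperatures. *(iii)* Theorem 2 shows that Corollary 1 is optimal as a statement about all losses with $w$ minima. It does not say that every such loss attains the bound, or that the cosine schedule does.

## 5 Discussion

In our model, a cyclical schedule can beat the Arrhenius law and all decreasing schedules by a superpolynomial factor. Yet no schedule obtains the weights of tied modes in polynomial time.

Polynomial cost therefore needs something beyond (1). Reweighting is one option: on double wells, annealed importance sampling takes diffusion time $O(N^2)$ (Agarwal et al., 2026). This supports the suggestion of Zhang et al. that cycles be weighted, though we prove nothing about their estimator.

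Our constants depend on the loss and the dimension, so we make no quantitative claim about deep networks. Momentum, adaptive schedules, non-Gaussian gradient noise and degenerate minima are outside the analysis.

## References

- A. Agarwal, G. Iyer, A. Jameson, S. Son, W. Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526, 2026.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 1992.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
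- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.
- B. Hajek, G. Sasaki. Simulated annealing – to cool or not. *Systems Control Lett.*, 1989.
- R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
- J. Hopfield. Kinetic proofreading. *PNAS*, 1974.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
- T. Steinke, S. Vadhan, A. Wan. Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028, 2014.
- L. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 1984.
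- L. Wang, X. Liu, A. Smith, Y. Atchadé. On cyclical MCMC sampling. arXiv:2403.00230, 2024.
- M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- R. Zhang, C. Li, J. Zhang, C. Chen, A. G. Wilson. Cyclical stochastic gradient MCMC for Bayesian deep learning. *ICLR*, 2020.

## A Conventions

In Appendices A, B and D we take $F=f+\delta\psi$ with $|\delta|\le\delta_0$, and constants depend only on $f,\psi,s$. The number $K$ is used only as an upper bound on the number of steps. By (1), $\sigma_k\ge s\alpha_k$.

Choose $\delta_0,m,L>0$ so that $\|\nabla^2F\|\le L$ everywhere and $\nabla^2F\succeq mI$ on each $B(a_i,4\rho)$. Then $F$ has the same critical points as $f$. Put $\mathcal B=\bigcup_iB(a_i,\rho)$ and $t_k=\sum_{l<k}\alpha_l$.

Let $P_{k,k'}$ be the transition kernel from step $k$ to step $k'$, and let $u_k=P_{k,K}\phi$. The *Dobrushin coefficient* of a kernel is the largest total variation distance between two of its rows. It bounds the factor by which the kernel multiplies $\operatorname{osc}u=\sup u-\inf u$. We lift trajectories to $\mathbb R^d$ when convenient.

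**Blocks.** Let $\tau=1/(4L)$. Cut the steps into consecutive *blocks*, ending each as soon as its duration reaches $\tau$. Such blocks are *full*; only the final block may fall short. A step is *long* if $\alpha_k>\tau$. A block is *long* if its last step is long, and *regular* otherwise. Over a regular block, or over a long block without its last step,
$$\prod(1+L\alpha_k)\le2,\qquad \prod(1-L\alpha_k)\ge\tfrac12. \tag{2}$$
Every full block contains a step with $\alpha_k\ge\tau/K$. Differentiating the Gaussian density at that step gives
$$\|\nabla P_{k,k'}u\|_\infty\le CK\|u\|_\infty\quad\text{if }[k,k')\text{ begins with a full block}. \tag{3}$$

**Quiet noise.** For consecutive steps within a regular block, let $V=\sum\sigma_l^2$, and let $\Xi$ be the largest norm of a partial sum of the $\sigma_l\xi_l$. Then
$$\mathbb P(\Xi>x)\le2d\,e^{-x^2/(2dV)}. \tag{4}$$
The steps are *quiet* if $\Xi\le r$, where $r\le(1-e^{-m\tau})\rho/2$ is fixed in Lemma 2. Long blocks are never quiet.

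A quiet trajectory stays within $2r$ of the noiseless one, and the noiseless one contracts toward $a_i$ at rate $m$. So for $j=1,2$, quiet steps started in $B(a_i,j\rho)$ stay in $B(a_i,(j+1)\rho)$, and a quiet full block maps $B(a_i,j\rho)$ into itself.

**Epochs.** Group the blocks into *epochs* of $n=\lceil C_*\log K\rceil$ blocks, where $C_*$ is any sufficiently large constant. An epoch is *full* if it has $n$ full blocks. Let epoch $j$ start at step $k_j$, with $k_j=K$ beyond the last epoch. Then $Y_j=u_{k_j}(\theta_{k_j})$ is a martingale in $[0,1]$.

## B Proof of Theorem 1

We bound the derivative by $\log K$ times the total variation of $Y$. We then show that $Y$ effectively takes at most $w$ values at each time, which bounds its variation by $C(\log K)^{w-2}$.

### B.1 From the derivative to the martingale

The first lemma is a Bismut-type formula (Elworthy & Li, 1994), in which we integrate by parts only when the noise is large.

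**Lemma 1.** *Let $[k,k')$ be a final segment of a block. There is $S_k\ge0$, determined by $\theta_k$ and the noise in this segment, with $\mathbb E[e^{cS_k}\mid\theta_k]\le C$. For $u\in C^1$ and $x\in B(a_i,2\rho)$,*
$$|\nabla P_{k,k'}u(x)|\le\mathbb E_x\big[S_k|u(\theta_{k'})|\big]+e^{-m(t_{k'}-t_k)}\,\mathbb E_x\big[\mathbf 1_{\rm quiet}|\nabla u(\theta_{k'})|\big].$$

*Proof.* In a long block, differentiate the Gaussian density of the last step. There $(1+L\alpha)/\sigma\le C$, so $S_k=C|\xi_{k'-1}|$ works.

In a regular block, let $v_l$ be the derivative of $\theta_l$ with respect to one coordinate of $x$. By (2), $|v_l|\le2$. Set $\zeta_l=\sigma_lv_{l+1}/V$, which depends only on the noise before step $l$. The derivative $\partial_\zeta\theta_{k'}$, taken in the direction $(\zeta_l)$ of the noise, equals $\sum_l(\sigma_l^2/V)v_{k'}=v_{k'}$.

Let $\chi$ be the function of $\Xi$ that is $0$ below $r/2$, is $1$ above $r$, and is linear in between. Gaussian integration by parts gives
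$$\mathbb E[\nabla u(\theta_{k'})\cdot v_{k'}]=\mathbb E[(1-\chi)\nabla u(\theta_{k'})\cdot v_{k'}]+\mathbb E\Big[u(\theta_{k'})\Big(\chi\sum_l\zeta_l\cdot\xi_l-\partial_\zeta\chi\Big)\Big].$$
If $\chi<1$, the steps are quiet, so $|v_{k'}|\le e^{-m(t_{k'}-t_k)}$. Also $|\partial_\zeta\chi|\le(2/r)\sum\sigma_l|\zeta_l|\le4/r$.

Since $\sum|\zeta_l|^2\le4/V$, Cauchy–Schwarz and (4) give
$$\mathbb E\exp\Big(c\chi\Big|\sum_l\zeta_l\cdot\xi_l\Big|\Big)\le1+\big(2d\,e^{-r^2/(8dV)}\big)^{1/2}\big(2e^{8c^2/V}\big)^{1/2}.$$
For small $c$ this is bounded uniformly in $V$. Let $S_k$ be the sum, over the $d$ coordinates, of $|\chi\sum_l\zeta_l\cdot\xi_l-\partial_\zeta\chi|$. ∎

**Proposition 1.** *Let $\Omega_j$ be the event that the chain visits $B(a_1,\rho)$ during epoch $j$. Then*
$$\Big|\frac d{d\delta}\mathbb E\phi(\theta_K)\Big|\le C+C\log K\sum_j\mathbb E\big[\mathbf 1_{\Omega_j}|Y_{j+2}-Y_j|\big].$$

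*Proof.* The derivative equals $-\sum_k\alpha_k\mathbb E[\nabla\psi(\theta_k)\cdot\nabla u_{k+1}(\theta_{k+1})]$. Fix $k$ in epoch $j$, and condition on the past before that epoch. Then $Y_j$ is a constant, which we may subtract from every $u_l$.

If step $k$ is long, integration by parts bounds its term by
$$C\,\mathbb E\big[\mathbf 1_{\theta_k\in B(a_1,\rho)}|\xi_k|\,|u_{k+1}(\theta_{k+1})-Y_j|\big].$$
Otherwise, use $\nabla u_k=(I-\alpha_k\nabla^2F)P_{k,k+1}\nabla u_{k+1}$. The matrix has bounded inverse, so the term is at most $C\alpha_k\mathbb E[\mathbf 1_{\theta_k\in B(a_1,\rho)}|\nabla u_k(\theta_k)|]$. Apply Lemma 1 block by block from $k$ to $k_{j+2}$. This is allowed because quiet noise keeps the chain in $B(a_1,2\rho)$ at block boundaries.

We will use $\sum_{k<l}\alpha_ke^{-m(t_l-t_k)}\le1/m$. If a full block starts at $k_{j+2}$, the leftover gradient term is at most $CKe^{-m\tau n}$ by (3). If not, it is at most $Ce^{-m(t_K-t_k)}$ by (2) and $|\nabla\phi|\le1$. The leftover terms therefore sum to $O(1)$.

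Every other term is a weight known at some time $l\le k_{j+2}$, multiplied by $|u_l(\theta_l)-Y_j|$. By Jensen's inequality we may replace this factor by $|Y_{j+2}-Y_j|$. So epoch $j$ contributes at most $C\,\mathbb E[\mathbf 1_{\Omega_j}W_j|Y_{j+2}-Y_j|]$. Here $W_j$ is the sum, over the blocks $[k,k')$ of epochs $j$ and $j+1$, of
$$S_k+\sum_{k\le l<k',\ \alpha_l\le\tau}\alpha_lS_l+|\xi_{k'-1}|.$$
By convexity, each such block variable has a bounded exponential moment given the earlier blocks. Hence $\mathbb Ee^{cW_j}\le C^{2n}$, and $\mathbb E(W_j-C'\log K)_+\le1/K$ for large $C'$. There are at most $K$ epochs, so the claim follows. ∎

### B.2 An epoch retains at most $w$ states

**Lemma 2.** *Let $r$ be small enough. Fix the noise in $\ell$ consecutive quiet full blocks. The starting points whose trajectories begin all $\ell$ blocks outside $\mathcal B$ have volume at most $Ce^{-c\ell}$.*

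*Proof. Near a critical point.* Let $z$ be a critical point that is not a minimum. Put $A=\nabla^2f(z)$, let $\mu$ be its smallest absolute eigenvalue, and let $Q(v)=-v^\top\operatorname{sign}(A)v$.

Choose $r_1\le\rho$ so that the balls of radius $4r_1$ about all critical points are disjoint, and $\|\nabla^2F-A\|\le\kappa$ on each $B(z,4r_1)$. If $r\le r_1$, a quiet block begun within $r_1$ of a critical point stays within $4r_1$ of it.

In $B(z,4r_1)$, the difference of two trajectories with common noise evolves by $v'=(I-\alpha\tilde A)v$, with $\|\tilde A-A\|\le\kappa$. Since $\alpha L\le1/4$, for small $\kappa$ we have
$$Q(v')\ge Q(v)+\tfrac32\alpha\,v^\top|A|v-(2\kappa+2\tau\kappa^2)\alpha|v|^2\ge(1+\alpha\mu)Q(v).$$
Consider a line parallel to an eigenvector of $A$ with negative eigenvalue. Its points that begin $p$ consecutive blocks in $B(z,r_1)$ form a set of diameter at most $Ce^{-c_1p}$. By Fubini, all such points have volume at most $Ce^{-c_1p}$.

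*Away from critical points.* Along a noiseless regular block, $|\nabla F|$ stays above half its initial value, by (2). A quiet full block started at $x$ therefore lowers $F$ by at least $\tau|\nabla F(x)|^2/8-Cr$. For small $r$, this is at least some $c_2>0$ whenever $x$ is at distance at least $r_1$ from the critical set.

Let $\Phi:\mathbb R\to\mathbb R$ be continuous, constant on intervals around the critical values of total length $c_2/2$, and of slope $1$ elsewhere. Choose $r_2$ small, and then $r$ smaller. Blocks begun within $r_2$ of a critical point leave $\Phi(F)$ unchanged, and all other blocks lower $F$. Thus $\Phi(F)$ never increases. It drops by at least $c_2/2$ in each block begun at distance at least $r_1$ from the critical set, so there are boundedly many such blocks.

*Combination.* The $\ell$ blocks consist of these boundedly many blocks and boundedly many runs, each run near one non-minimal critical point. Put $C_1=(d+1)/c_1$. For a small constant $c$ and large $\ell$, some run starts after $p$ blocks and has length at least $C_1p+c\ell$. Otherwise, induction over the pieces would give $\ell\le C(c\ell+1)$ with $C$ independent of $c$, which is false for small $c$.

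By (2), taking a preimage under one block multiplies volume by at most $2^d$. The total volume is therefore at most $C\sum_p2^{dp}e^{-c_1(C_1p+c\ell)}\le Ce^{-c_1c\ell}$. ∎

**Lemma 3.** *After a regular block with variance $V$, the density $p$ of the chain satisfies $\|p\|_2\le C(1+V^{-d/4})$. The laws started from $x$ and $y$ have total variation distance at most $1-\frac12e^{-2|x-y|^2/V}$.*

*After a long block with last stepsize $\alpha$, we have $\|p\|_2\le C$, and the Dobrushin coefficient is at most $e^{-c\alpha/\tau}$.*

*Proof.* Nash's inequality on the torus states that $\|p\|_2^{2+4/d}\le C(\|\nabla p\|_2^2+\|p\|_2^2)$ for probability densities. So under Gaussian smoothing, $\|p\|_2^{-4/d}$ grows at rate at least $c$ per unit variance until it reaches a constant, and it never decreases. The drift steps multiply it by factors whose product is at least $1/4$, by (2). This gives the density bound.

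For the distance bound we couple by a change of measure, as in Arnaudon et al. (2006). Use common noise. After drift step $l$, move the second chain toward the first by $2|x-y|\sigma_l^2/V$, stopping if they meet. By (2) they meet within the block. The relative entropy cost of these shifts is at most $2|x-y|^2/V$. Now apply the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

The noise of a long step is a sum of $\lfloor(\alpha/\tau)^2\rfloor$ independent Gaussians, each of variance at least $(s\tau)^2$. On the torus, each has density bounded above and below by positive constants. ∎

**Lemma 4.** *Put $B=3(w+1)$. If $C_*$ is large enough, every full epoch has one of the following properties.*

*(i) Its Dobrushin coefficient is at most $1/K$.*

*(ii) For any $w+1$ starting points driven by common noise, with probability at least $1-K^{-B}$, two of them end within distance $K^{-B}$.*

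*Proof.* Let $\beta=m\tau/8$. We will choose $\gamma$ small, then $V_0$ small, then $C_*$ large. Define the *heat* of a block to be $\alpha/\tau$ if it is long with last stepsize $\alpha$, to be $1$ if it is regular with $V\ge V_0$, and to be $0$ otherwise. If the total heat is at least $\gamma n$, Lemma 3 gives (i). Assume it is less.

*Most blocks are good.* A block is *good* for a trajectory if it is quiet and the trajectory begins it in $\mathcal B$. Let $E_{i,\ell}$ be the event that block $i$ is not quiet, while the next $\ell$ blocks are quiet but not good. For $i=1$, drop the condition on block $i$.

Condition on the noise in those $\ell$ blocks, and combine Lemmas 2 and 3 by Cauchy–Schwarz. For regular blocks with $i>1$, take the geometric mean of the resulting bound and (4). This yields
$$\mathbb P(E_{i,\ell}\mid\text{earlier blocks})\le p_ie^{-2c_3\ell}.$$
Here $p_1\le CK^{d/2}$, because $V\ge(s\tau/K)^2$. For $i>1$ we have $p_i\le C$, and $p_i\le\gamma$ if the block has zero heat and $V_0$ is small. The constants $C$ and $c_3$ do not depend on $\gamma$ or $V_0$.

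A quiet block that follows a good block is good. So the blocks that are not good split into disjoint intervals $[i,i+\ell]$ on which $E_{i,\ell}$ holds. If there are $\nu$ such blocks, summing over families of disjoint intervals gives
$$\mathbb Ee^{c_3\nu}\le\prod_i\Big(1+\sum_{\ell\ge0}p_ie^{-2c_3\ell}e^{c_3(\ell+1)}\Big)\le CK^{d/2}e^{C\gamma n}.$$
Set $y_i=0$ if block $i$ is good for all $w+1$ trajectories. Otherwise let $y_i$ be the larger of $1$ and its heat. For small $\gamma$ and large $C_*$, Markov's inequality gives $\sum_iy_i<\beta n$ with probability at least $1-K^{-B}$.

*Two trajectories coalesce.* On this event we use Pliss's argument. Some $i_0\le\lceil n/2\rceil$ has the property that every interval of blocks starting at $i_0$ has average $y$ at most $2\beta$. Otherwise, disjoint intervals with larger averages would cover the first half of the epoch, forcing $\sum_i y_i\ge\beta n$.

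In particular $y_{i_0}=0$, so two trajectories begin block $i_0$ in the same ball $B(a_i,\rho)$. A block with $y_i\ge1$ expands their distance by at most $e^{y_i}$. If $y_i=0$ and their distance is at most $2\rho$, they are in the same ball, and the block contracts their distance by $e^{-m\tau}$. By induction, their distance after $\ell$ blocks is at most
$$2\rho\exp\big(-m\tau\ell+(1+m\tau)2\beta\ell\big)\le2\rho\,e^{-m\tau\ell/2}.$$
At the end of the epoch $\ell\ge n/2$, which gives (ii). ∎

### B.3 Variation of the martingale

A *read-once branching program of width $w$* reads bits $z_1,\dots,z_K\in\{\pm1\}$ in order. At each step it updates one of $w$ states by a map that depends on the step and the bit, and it outputs a function of the final state. Theorem 1.5 of Steinke et al. (2014) states that, for independent fair bits and outputs in $\{0,1\}$,
$$\sum_i\big|\mathbb E[z_i\cdot\text{output}]\big|\le C_w(\log K)^{w-2}. \tag{5}$$
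Integrating over thresholds extends (5) to outputs in $[0,1]$.

**Lemma 5.** *Let $X_0,\dots,X_p$, with $p\le K$, be a martingale in $[0,1]$. Let $\tilde X_i\in[0,1]$ be a function of $X_i$ taking at most $w$ values. Put $e_i=\mathbb E|X_i-\tilde X_i|$ and $\bar e=\sum_ie_i$. Then*
$$\sum_i\mathbb E|X_{i+1}-X_i|\le C(\log K)^{w-2}+CK\bar e.$$

*Proof.* Let $U$ be the Markov chain whose consecutive pairs have the same laws as those of $\tilde X$. Put $H_i(x)=\mathbb E[U_p\mid U_i=x]$. The martingale property gives $\mathbb E|\mathbb E[U_{i+1}\mid U_i]-U_i|\le e_i+e_{i+1}$, so $\mathbb E|H_i(U_i)-U_i|\le2\bar e$. It therefore suffices to bound the variation of the martingale $H_i(U_i)$.

For each time $i$ and each state, draw two independent successors and order them by $H_{i+1}$. Let a fair bit $z_i$ select the higher or the lower one. This generates $U$, and
$$\mathbb E[z_iU_p]=\tfrac12\mathbb E\big[H_{i+1}(\text{higher})-H_{i+1}(\text{lower})\big]\ge\tfrac12\mathbb E|H_{i+1}(U_{i+1})-H_i(U_i)|$$
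by Jensen's inequality. Given $U_0$ and the drawn successors, $U_p$ is the output of a program of width $w$. Apply (5). ∎

**Proposition 2.** *We have $\sum_j\mathbb E|Y_{j+1}-Y_j|\le C(\log K)^{w-2}$. This holds between any two epoch boundaries, for any initial law and any measurable terminal function with values in $[0,1]$.*

*Proof.* Consider the last epoch with property (i) of Lemma 4, if there is one. Each earlier increment is at most $1/K$. After discarding boundedly many further increments, we may assume that all epochs used below are full and have property (ii).

Fix a parity, and call the epochs of that parity *free*. Let $\omega$ be the noise in the other epochs. Let $u_j^\omega(x)$ be the expected terminal value given $\omega$ and $\theta_{k_j}=x$, and put $X_j=u_j^\omega(\theta_{k_j})$. Given $\omega$, the sequence $X_j$ is a martingale, and $X_{j+2}=X_{j+1}$ for free $j$.

For free $j$, the functions $u_j^\omega$ and $u_{j+1}^\omega$ involve only the noise from step $k_{j+1}$ onward. Averaging over that noise gives
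$$\mathbb E|Y_{j+1}-Y_j|\le\mathbb E|X_{j+2}-X_j|.$$

By (3), $u_j^\omega$ is $CK$-Lipschitz for free $j$. Take $w+1$ copies of the chain that are independent given $\omega$. They share the noise of epoch $j-1$, and that noise is independent of their positions before the epoch. Let $\vartheta_j(\omega)$ be the conditional probability that their values of $X_j$ are pairwise more than $CK^{-3}$ apart. Property (ii) gives $\mathbb E\vartheta_j\le K^{-B}$.

Given $\omega$, there are $w$ points such that $X_j$ lies within $CK^{-3}$ of one of them, except with probability at most $\vartheta_j^{1/(w+1)}$. Otherwise each successive copy would be far from all earlier ones with probability greater than $\vartheta_j^{1/(w+1)}$, contradicting the definition of $\vartheta_j$.

Round $X_j$ to the nearest of these points. Averaged over $\omega$, the rounding error is at most $CK^{-3}$. Apply Lemma 5, given $\omega$, to the $X_j$ with free $j$. Then average over $\omega$ and add the two parities. ∎

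Propositions 1 and 2 together prove Theorem 1. ∎

*Proof of Corollary 1.* By Laplace's method, the mean of $1-\psi$ under $\pi_{\lambda\psi}$ tends to $pe^\lambda/(pe^\lambda+1-p)$ for some $p\in(0,1)$. Choose $\Lambda$ so that the limits at $\pm\Lambda$ differ by more than $0.8$. For the ratchet, $p=1/2$ and $\Lambda=3$ works.

The two output means of $1-\psi$ then differ by more than $0.1$. Condition on the sampler's choices, and apply Theorem 1 to a multiple of $1-\psi$, with $\delta=\lambda/N$. The difference is at most $C(\log K)^{w-1}/N$, which gives the bound. ∎

## C Proof of Theorem 2

### C.1 Small-noise estimates

For a path $x(t)$ on a bounded time interval, put $I(x)=\int(\dot x+f'(x))^2dt$.

**Lemma 6.** *Let $f$ be a smooth Morse function on a circle. Each statement below holds uniformly in the schedule, once the noise levels and $\|F-f\|_{C^2}$ are small enough. In (i)–(iii), the noise levels lie in $[\varepsilon/2,\varepsilon]$, and $\kappa>0$ is arbitrary but fixed.*

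*(i) Given a piecewise $C^1$ path $x$, the chain started in a small fixed neighborhood of $x(0)$ stays within $\kappa$ of $x$ with probability at least $e^{-(I(x)+\kappa)/\varepsilon}$.*

*(ii) A given closed set of paths on which $I\ge I_0$ has probability at most $e^{-(I_0-\kappa)/(2\varepsilon)}$.*

*(iii) Suppose every point can be joined to $a_1$ with total ascent at most $G$. There is $t_*$ such that any stretch of duration at least $t_*$ has Dobrushin coefficient at most $1-e^{-(8G+1)/\varepsilon}$.*

*(iv) Suppose $f=y+h$ at both ends of an arc, where $h>0$. Suppose $f\le y$ at all critical points in the closed arc, and at the starting point, which lies in the arc. If the noise levels are nonincreasing, the probability of leaving the arc is at most*
$$C\Big(e^{-h/(3\varepsilon_0)}+\sum_k\alpha_ke^{-h/(3\varepsilon_k)}\Big).$$

*Proof.* Parts (i) and (ii) are the Freidlin–Wentzell bounds (Dembo & Zeitouni, 1998, §5.6), which apply here as follows. The accumulated noise is a Brownian motion run at a speed in $[\varepsilon/2,\varepsilon]$. Since $\alpha_k\le\varepsilon/s^2$, Gronwall's inequality shows that the interpolated chain stays within any fixed distance of the diffusion with this noise and drift $-f'$, except with probability $e^{-c/\varepsilon^2}$. The diffusion is a continuous function of the noise, so Schilder's theorem applies. Uniformity follows from compactness of the starting points and of the normalized time changes.

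For (iii), follow the gradient flow downhill and its reversal uphill, crossing critical points at arbitrarily small cost. This reaches $a_1$ with $I\le4G+\kappa$. By (i) and compactness, two independent chains are both within $\kappa$ of $a_1$ at a fixed time with probability at least $e^{-(8G+4\kappa)/\varepsilon}$. By Lemma 3, they can then be coupled in one block with probability at least $\frac12e^{-C\kappa^2/\varepsilon}$. Take $\kappa$ small.

For (iv), extend $F$ from the arc to $\mathbb R$ along its tangent lines. When $L\alpha_k\le1/8$, Taylor's formula and a Gaussian integral give
$$\mathbb E\big[e^{F(\theta_{k+1})/\varepsilon_k}\mid\theta_k\big]\le\exp\Big(\frac{F(\theta_k)}{\varepsilon_k}+2L\alpha_k-\frac{\alpha_kF'(\theta_k)^2}{5\varepsilon_k}\Big).$$
Consider $\min\{1,\exp((F(\theta_k)-y-5h/6)/\varepsilon_k)\}$, stopped when it reaches $1$. Lowering $\varepsilon_k$ cannot increase it. Where $F>y+h/2$, the slope $|F'|$ is bounded below, so its expected increment is nonpositive. Elsewhere the expected increment is at most $4L\alpha_ke^{-h/(3\varepsilon_k)}$. The process has reached $1$ by the time the chain exits the arc, which proves the bound. ∎

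### C.2 The operations

We take $b=\Gamma N^{1/J}$, with $\Gamma$ a large constant. As $N\to\infty$, $F\to f$ in $C^2$, uniformly over the allowed priors. Minima, maxima and basins refer to $F$. Its critical points are within $O(1/N)$ of those of $f$.

**Quench.** The last step of a pulse has density $O(b)$. So, except with probability $O(be^{-2Rb})$, the pulse ends at distance at least $e^{-2Rb}$ from all maxima. Noiseless descent then comes within $e^{-2Rb}$ of the basin's minimum in duration $O(b)$. Over this duration, noise is amplified by at most $e^{O(b)}$, so it is negligible for tiny steps.

The next pulse has noise of order $1/b$ in its first step. Starting it exactly at the minimum therefore changes its law by $O(be^{-2Rb})$ in total variation.

**Pulse.** Write $h=h_i$. Pulse $i$ has noise level $h/b$ and duration $h^{-3}+o(1)$. Consider the path that moves from $a_i$ at speed $2h^2$ until just past the maximum, and then follows the flow. Its action is at most $(4h^2)^2h^{-3}/2=8h$, plus an arbitrarily small amount. By Lemma 6(i), the pulse moves the particle from $a_i$ to $a_{i+1}$ with probability at least $e^{-9b}$.

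Any other transition requires climbing the whole of another slope. That slope has height at least $R^2h$ or length at least $R/h$. A climb of height $y$ and length $\ell$ within time $t$ has $I\ge\max(4y,\ell^2/t)$. Hence $I\ge R^2h-o(1)$, and by Lemma 6(ii) the probability is at most $e^{-Rb}$. The same height bound shows that pulse 1 succeeds with probability at most $e^{-b}$.

**Equilibration.** Let $D=\{f<h_2/2\}$, an arc containing $a_1$ and $a_2$. Let $\tilde f$ be a smooth Morse function that agrees with $f$ on $D$ and has a single critical point, a maximum, outside $D$. Put $\tilde F=\tilde f+g/N$.

Apply Lemma 6(iv) with $h\ge R^2/3$. Except with probability $e^{-Rb}$, a particle at $a_i$ with $i\ge3$ stays well inside its basin, and a particle at $a_1$ stays in $D$. In the second case it agrees with the chain for $\tilde F$.

By Lemma 6(iii) with $G=1$, the chain for $\tilde F$ forgets its starting point up to error $\exp(-ce^b)$. The corresponding diffusion has stationary density proportional to $e^{-2b\tilde F}$. By Girsanov's theorem, the discretization error in relative entropy is at most $Cb\,e^{10b}\alpha$, which is negligible for tiny $\alpha$. So before the quench, the particle has this Gibbs law up to error $O(e^{-Rb})$. The Gibbs density is $O(b)$, so the quench estimate applies again.

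**Registers.** Each operation thus acts on the index of the occupied well as intended, up to error $O(e^{-Rb})$. Two neighboring registers are merged by flushing the counterclockwise one into the other.

When at least one well is free, flushes can reach any placement of the registers with the same cyclic order. To see this, lift the positions to $\mathbb Z$ and put every target ahead of its register. If an unfinished register is blocked, its blocker is also unfinished. Since some well is free, some unfinished register can always advance.

The recursion uses at most $J+1$ registers. In version (a), all $w$ wells are in use only while $\mathsf Z_1$ exists. We put $\mathsf A$ at $a_1$ and free $a_2$ just before creating $\mathsf Z_1$, and no rearrangement is needed until the next merge. In version (b), one further well is available for equilibration. For $w\ge3$, step 4 of Algorithm 1 is possible because two registers have only one cyclic order. For $w=2$ it requires no move.

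### C.3 The first level

Let $p_1$ be the probability that the idealized $\Pi_1$ moves the particle from $\mathsf A$ to $\mathsf Z_1$. For each threshold $\lambda_*$ we define a reference value $p_1^*$ that does not depend on $g$. We claim that, whenever $|\lambda-\lambda_*|\ge1/q$, the number $d_1=\log(p_1/p_1^*)$ has the sign of $\lambda_*-\lambda$, and
$$|d_1|\ge\frac{b}{3qN}. \tag{6}$$

**Version (a).** Let $p(\delta)$ be the probability that pulse 1, started at $a_1$ with $F=f+\delta\psi$, ends in the basin of $a_2$. This basin does not depend on $\delta$. Put $p_1^*=p(\lambda_*/N)$. The derivative in $\delta$ of the log-density of the path is
$$\mathcal S=-b\sum_k\psi'(\theta_k)\big(\theta_{k+1}-\theta_k+\alpha F'(\theta_k)\big),\qquad \mathbb E\mathcal S^2\le Cb.$$
We have $\psi'F'\ge0$, and a successful path raises $\psi$ from $0$ to $1$. On success, Taylor's formula therefore gives
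$$\mathcal S\le-b\Big(1-C\sum_k|\theta_{k+1}-\theta_k|^2\Big).$$
The pulse has $O(b)$ steps, with $\alpha,\sigma=O(1/b)$. Except with probability $e^{-cb^{3/2}}$ we have $\sum\xi_k^2\le b^{3/2}$, and then $\mathcal S\le-b/2$ on success.

Since $p\ge e^{-9b}$, Cauchy–Schwarz shows that the exceptional event is negligible. Hence $p'(\delta)=\mathbb E[\mathcal S\mathbf 1_{\rm success}]\le-bp(\delta)/3$. Integrating gives (6).

**Version (b).** Here $p_1$ is the mass of the basin of $a_2$ under the Gibbs law proportional to $e^{-2b\tilde F}$. Let $\ell(g)$ be its log-odds. Within each basin the Gibbs law concentrates at the minimum, and the two curvatures of $f$ agree. The basin boundaries move by $O(1/N)$, at points of exponentially small density. Since $J\ge2$, we have $b/N\to0$. Uniformly in $g$, therefore,
$$\ell(0)=o(1),\qquad \ell(g)=\ell(0)-\frac{2b}N\big(\lambda+o(1)\big).$$
Define $p_1^*$ to have log-odds $\ell(0)-2b\lambda_*/N$. Then $d_1=(b/N)(\lambda_*-\lambda+o(1))$, which gives (6).

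### C.4 Amplification and conclusion

Let $p_j$ be the probability that $\Pi_j$ moves the particle from $\mathsf A$ to $\mathsf Z_j$, and put $x_j=-\log(1-p_j)$. A particle already in $\mathsf Z_j$ or in a higher store stays there during $\Pi_j$. Hence
$$p_{j+1}=(1-p_j)^{m_j}=e^{-m_jx_j}.$$
Define starred quantities by the same recursion from $p_1^*$, and choose
$$m_j=\lceil b/x_j^*\rceil\quad(j<J),\qquad m_J=\lceil1/x_J^*\rceil.$$
For large $b$ all $x_j^*\le1$, so $e^{-b-1}\le p_j^*\le e^{-b}$ for $j\ge2$.

Let $d_j=\log(p_j/p_j^*)$. Because $-\log(1-p)/p$ increases with $p$, the number $\log(x_j/x_j^*)$ has the sign of $d_j$ and at least its magnitude. Since $d_{j+1}=-m_j(x_j-x_j^*)$, the signs alternate, and
$$|d_{j+1}|\ge b\big(1-e^{-|d_j|}\big)\ge\tfrac b2\min(|d_j|,1).$$
Together with (6) and $b^J=\Gamma^JN$, this gives
$$|d_J|\ge\min\Big(\frac{\Gamma^J}{3q\,2^{J-1}},\ \frac b2\Big).$$

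After step 3 of Algorithm 1, the particle is in $\mathsf A$ with probability $e^{-m_Jx_J}$. This is at least $1-2e^{-|d_J|}$ if $d_J<0$, and at most $e^{-|d_J|}$ if $d_J>0$. So the register indicating $\lambda>\lambda_*$ is $\mathsf A$ for odd $J$ and $\mathsf Z_J$ for even $J$. For large $\Gamma$, the test errs with probability at most $1/q$ whenever $|\lambda-\lambda_*|\ge1/q$.

The thresholds are at least $4/q$ apart, so at most one is within $1/q$ of $\lambda$. Averaged over a period, the particle is therefore sent to $a_1$ with probability within $3/q$ of $e^\lambda/(1+e^\lambda)$. Otherwise it is sent to $a_2$.

In step 5, compare the chain with the Ornstein–Uhlenbeck process for the quadratic part of $f$ at the occupied minimum $a_i$. That process stays in the quadratic region with probability $1-o(1)$. The drift $g'/N$ costs relative entropy $O(\log N/N)$, and the tiny steps cost a negligible amount. The collected sample is thus $o(1)$-close to $\mathcal N(a_i,1/N)$. By Laplace's method, $\pi_g$ is $o(1)$-close to the mixture of these two Gaussians with log-odds $\lambda$.

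Finally, $m_1\le e^{10b}$ and $m_j\le e^{2b}$ for $j\ge2$. Including flushes, a period contains at most $e^{(21+2w)b}$ operations. Since $R=30+2w$, their errors sum to $o(1)$. Each operation, and each sampling stage, takes $e^{O(b)}$ steps. The period is therefore $\exp(O(N^{1/J}))$. Taking $q\ge4/\eta$ proves both parts of Theorem 2. ∎

## D Relation with Decreasing Schedules: Proof of Theorem 3

We show that each stretch of nonincreasing noise level contributes $O(1)$ to the sum in Proposition 1. The derivative is then at most $CM\log K$, and the proof of Corollary 1 gives $M\log K\ge cN$.

Choose $L$ and $C_*$ large enough for both $f$ and the two-well loss $\tilde f$ of Appendix C.2. Fix one stretch. Only boundedly many terms of the sum straddle its ends.

**Runs.** The oscillation of $u_k$ is nondecreasing in $k$. Group the epoch boundaries of the stretch into *runs* on which it lies in $(\Delta/2,\Delta]$, for $\Delta=1,\frac12,\frac14,\dots$. Assign term $j$ to the run containing $k_{j+2}$, so that the term is at most $\Delta$. It suffices to show that each run contributes at most $C\Delta$. We may discard boundedly many terms per run, in particular those for which $k_j$ is outside the run.

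**A run is short.** Fix a small constant $\bar\varepsilon$. By Lemma 3, each full block whose noise levels all exceed $\bar\varepsilon$ contracts oscillations by a fixed factor. A run contains boundedly many such blocks, and they come first. After discarding boundedly many epochs, all noise levels are at most $\bar\varepsilon$.

Split the rest of the run into stages with noise levels in $(\varepsilon/2,\varepsilon]$, for $\varepsilon=\bar\varepsilon2^{-i}$. Every point of the ratchet can be joined to $a_1$ with total ascent at most $G$: go counterclockwise from $a_2$, and clockwise from the other minima. Put $C_0=8G+1$. The oscillation changes by less than a factor of $2$ during the run, so Lemma 6(iii) shows that stage $\varepsilon$ has duration at most $Ce^{C_0/\varepsilon}$. This constant $C$ does not depend on $\bar\varepsilon$.

**The chain rarely returns to the spurious wells.** Let $D_0=\{f<h_2/4\}\subset D$. Since $\rho$ is small, $f\le1$ on $B(a_1,\rho)$. Starting in stage $\varepsilon$, consider either leaving $D_0$ from $B(a_1,\rho)$ or leaving $D$ from $D_0$, before the run ends. By Lemma 6(iv), each event has probability at most
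$$C\sum_{i\ge0}\exp\Big(\frac{C_0-h_2/13}{2^{-i}\varepsilon}\Big)\le Ce^{-(C_0+1)/\varepsilon}, \tag{7}$$
because $h_2/13\ge2C_0+1$. Choose $\bar\varepsilon$ so that this is at most $1/2$.

Let $e_j$ be the right side of (7) for the stage containing $k_j$. At most $Ce^{C_0/\varepsilon}$ epochs start in stage $\varepsilon$, so $\sum_je_j\le C$.

**Reduction to two wells.** Let $k'$ be the end of the run. Let $\tilde u_k(x)$ be the expectation of $u_{k'}$ under the chain for $\tilde f+\delta\psi$, started from $x$ at step $k$. The two chains agree until they leave $D$. Hence $|u_{k_j}-\tilde u_{k_j}|\le\Delta e_j$ on $D_0$.

A *visit* begins when the chain is in $B(a_1,\rho)$, and ends when it next leaves $D_0$ or the run ends. By (7) and the strong Markov property, the expected number of successive visits is at most $2$. On $\Omega_j$, epoch $j$ meets a visit. For each visit, only boundedly many intervals $[k_j,k_{j+2}]$ contain one of its endpoints.

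For the remaining terms, $[k_j,k_{j+2}]$ lies inside a visit. There $\theta$ agrees with the two-well chain $\tilde\theta$ started at the beginning of the visit and driven by the same noise. Therefore
$$|Y_{j+2}-Y_j|\le\big|\tilde u_{k_{j+2}}(\tilde\theta_{k_{j+2}})-\tilde u_{k_j}(\tilde\theta_{k_j})\big|+\Delta(e_j+e_{j+2}).$$
Apply Proposition 2 to $\tilde f$, which has $w=2$, with a terminal function of oscillation at most $\Delta$. The expected sum of these terms is at most $C\Delta$ per visit. Each run thus contributes at most $C\Delta$, and summing over $\Delta$ completes the proof. ∎
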